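# How Many Score Evaluations Does Conditional Independence Testing Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based conditional independence tests spend their effort evaluating the conditional score of $X$ given $Z$. We determine how far this cost can be reduced. We assume exact black-box access to a $\kappa$-Lipschitz score, a log-Sobolev constant of one, bounded conditional means, and a fixed dimension $d$ of $X$. We study the worst-case asymptotic power that a valid test with $q$ evaluations per observation loses to the oracle conditional randomization test, under local alternatives with a binary response. For scalar $X$, the smallest possible loss is $\Theta(\min\{1,\kappa^2/q^3\})$. For $d\ge2$, up to logarithmic factors, it is $\min\{1,\kappa/q\}$ until $q$ reaches $\kappa^{d/2}$. It then drops by a factor of $\kappa$ and continues as $\kappa^2q^{-1-4/d}$. The lower bounds hold for every test. The upper bounds are attained by randomization tests that are valid in finite samples for any statistic and any number of copies. For scalar $X$, we also show that detecting a dependence of size $\delta$ takes order $\kappa^{2/3}/\delta^2$ evaluations in the worst case, however many observations are available.

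## 1 Introduction

Conditional independence (CI) testing asks whether $X$ and $Y$ are independent once $Z$ is known. This cannot be done without assumptions [21]. The conditional randomization test (CRT) [9] assumes that the density $p(x|z)$ is available and compares the data with $B$ copies of $X$ drawn from it. Ren et al. [20] work with the score $s(x,z)=\nabla_x\log p(x|z)$ instead. Their method, SGMCIT, produces each copy with a Langevin chain, and they leave faster sampling as future work.

Their guarantee is expensive even when the score is exact. Let $\kappa$ be the product of the Lipschitz and log-Sobolev constants. Their Appendix C takes about $\kappa^2\varepsilon^{-2}$ steps to reach total variation error $\varepsilon$, and their Appendix E adds these errors over the $n$ observations. Making the resulting excess Type I error vanish takes more than $B\kappa^2n^2$ evaluations per observation. Newer samplers [10] need nearly linearly many evaluations in $\kappa$ per copy. However, a test need not sample from $p(x|z)$ at all, so the complexity of sampling does not settle the cost of testing.

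We settle it for fixed $d$, up to constants when $d=1$ and up to logarithms otherwise. Our tests use score queries to release a random summary of each $X_i$, chosen so that the law of $X_i$ given the summary is explicit. Copies from that law are exact and need no further queries. Power is lost only to the extent that the summary reveals $X_i$. Conversely, every test loses power in proportion to the uncertainty about $p(x|z)$ that its queries leave.

**Contributions.** With an exact score and under Assumptions 1–3 below:

- We find the minimax local power loss for a budget of $q$ evaluations per observation (Theorem 1). In the scalar case it is of order $\min\{1,\kappa^2/q^3\}$. For $d\ge2$ it has an abrupt transition near $q=\kappa^{d/2}$.
- We attain these rates with tests that are valid in finite samples and whose budget per observation depends on neither $n$ nor $B$.
- For scalar $X$, we prove that more data cannot replace score evaluations (Theorem 2).
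- For scalar $X$, we separate scores from log-densities. A small power loss needs order $\kappa^{2/3}$ score queries per observation, while $\sqrt\kappa\log\kappa$ log-density queries suffice.

**Outline.** Sec. 2 discusses earlier work and Sec. 3 sets up the problem. Sec. 4 gives the tests and Sec. 5 the main results. Sec. 6 compares costs and Sec. 7 concludes. Full proofs are in the Appendix.

## 2 Related Work

### 2.1 Sampling with Score Queries

The analysis in [20] rests on the Langevin bounds of [18]. The proximal sampler [19, 11] has no discretization bias, and Chen et al. [10] implement it with gradients alone. On the lower bound side, one-dimensional strongly log-concave sampling takes order $\log\log\kappa$ queries [12]. Hiding mass in small regions gives lower bounds without log-concavity [13]. Under a log-Sobolev inequality, Zhou and Suzuki [23] prove an $\Omega(\kappa)$ bound when $d\gtrsim\log^2\kappa$, and Zou and Wang [24] study the dependence on $d$ at fixed $\kappa$. These results concern the production of one sample. A tester already holds real samples, may spread its queries adaptively over many conditional laws, and outputs only one bit.

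We borrow several tools. Poisson product estimators appear in [8], and size-biasing an unbiased estimator is the pseudo-marginal idea [1]. The closest precursor of our scalar sampler is Poisson-minibatching Gibbs sampling [22], which applies Poisson auxiliary variables to a finite sum of energies. The rate $q^{-3/2}$ for randomized integration of Lipschitz functions is due to Bakhvalov [2], and our tree sampler allocates queries as in multilevel Monte Carlo [14].

### 2.2 Conditional Independence Testing

The power of the CRT with known $p(x|z)$ is studied in [15], and its robustness in [6]. Exchangeable copies from a Markov chain go back to Besag and Clifford [7]; see also [6, 5]. Barber and Janson [4] resample given a randomized, approximately sufficient statistic. Our lower bounds attach an independent hidden state to each value of $Z$, in the spirit of [21]. The resulting problem resembles adaptive estimation of a mixture of coins [17]. We know of no earlier lower bound on the number of score queries of a CI test.

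## 3 Preliminaries

Let $\mathcal C_\kappa$ be the set of positive densities $p$ on $\mathbb R^d$ that satisfy the following conditions.

**Assumption 1 (Smoothness).** The score $s=\nabla\log p$ is $\kappa$-Lipschitz.

**Assumption 2 (Log-Sobolev inequality, LSI).** $\mathrm{Ent}_p(F^2)\le2\int|\nabla F|^2dp$ for all smooth $F$.

**Assumption 3 (Location).** $|\int x\,dp|\le1$.

After rescaling $X$, the first two are Assumptions 9 and 10 of [20] with uniform constants. The third follows from the $\chi^2$ warm-start bound $K^2$ in their Appendix C and the Poincaré inequality, at the price of a factor $\max\{1,K^2\}$ in $\kappa$. Let $\mathcal P_\kappa$ contain the laws of $(X,Z)$ with $p(\cdot|z)\in\mathcal C_\kappa$ for every $z$. As in those assumptions, no regularity in $z$ is imposed.

**Tests.** A test knows $\kappa$ and sees $n$ i.i.d. triples $(X_i,Y_i,Z_i)$. It may evaluate $s(x,z)$ at adaptively chosen points, at most $Q$ times on every run. Other computation is free. It is *valid* if its rejection probability is at most $\alpha$ whenever $X\perp\!\!\!\perp Y|Z$ and the law of $(X,Z)$ is in $\mathcal P_\kappa$.

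**Power.** Given a function $f$ with $|f|\le1$, known to the test, consider the alternatives
$$\mathbb P(Y=y\mid X,Z)=\tfrac12\{1+y\delta f(X,Z)\},\qquad y=\pm1. \tag{1}$$
Put $\sigma^2=\mathbb E\,\mathrm{Var}(f|Z)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. When $\delta=t/\sqrt n$, the CRT that knows $p(x|z)$ and uses the statistic $\sum_iY_if(X_i,Z_i)$ has limiting power $\Phi(t\sigma-z_\alpha)$ (Appendix A). The *minimax power loss* is
$$R_d(\kappa,q)=\sup_f\ \inf_{(\varphi_n)}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\kappa:\ \sigma^2\ge1/2}\big\{\Phi(t\sigma-z_\alpha)-\mathbb E\varphi_n\big\}.$$
Here $\varphi_n$ ranges over valid tests with $Q=nq$, and the expectation is under (1) with $\delta=t/\sqrt n$.

Constants $c,C>0$ depend only on $d,\alpha,t$ unless stated otherwise. We use these standard facts [3, Chapter 5].

- **(F1)** An LSI implies the Poincaré inequality with the same constant. For $p\in\mathcal C_\kappa$, each coordinate obeys $\mathbb P(|X_j|>1+y)\le2e^{-y^2/2}$.
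- **(F2)** The standard Gaussian $\gamma$ has LSI constant 1. The uniform law on a cube of side $a$ has constant at most $Ca^2$. Perturbing a log-density by a function of oscillation $H$ multiplies the constant by at most $e^H$.
- **(F3)** $\mathrm{Ent}(F^2)\le\mathrm{Ent}((F-\mathbb EF)^2)+2\mathrm{Var}(F)$.

## 4 Methodology

### 4.1 Conditional Independence Testing with Auxiliary Variables

An *auxiliary sampler* takes a point $X$ and queries the score of an unknown $p\in\mathcal C_\kappa$. It returns a variable $A$, which may contain score values. We require that, when $X\sim p$, the law of $X$ given $A$ can be computed from $A$ alone.

The sampler has *cost* $q$ if, when $X\sim p$, its number of queries has mean at most $q/2$ and a second moment bounded uniformly over $\mathcal C_\kappa$. Its *leak* is
$$\eta=\sup_{p\in\mathcal C_\kappa,\ |f|\le1}\mathrm{Var}\big(\mathbb E[f(X)|A]\big).$$

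> **Algorithm 1.** Input: data, level $\alpha$, statistic $\rho$, number of copies $B$, budget $Q$.
>
> 1. For each $i$, run the sampler on $X_i$ with the oracle $s(\cdot,Z_i)$ to obtain $A_i$. If the budget runs out, stop without rejecting.
> 2. For all $i$ and $b\le B$, independently draw $X_i^{(b)}$ from the law of $X_i$ given $A_i$.
> 3. Reject if $1+\sum_b\mathbf 1\{\rho(X^{(b)},Y,Z)\ge\rho(X,Y,Z)\}\le\alpha(B+1)$.

**Proposition 1 (Validity).** Algorithm 1 is valid for every sampler, $\rho$, $n$, $B$ and $Q$.

*Proof.* First ignore the budget. Under the null, $(X_i,A_i)$ is independent of $Y_i$ given $Z_i$. So, given all $(A_i,Y_i,Z_i)$, the observed vector and its $B$ copies are i.i.d., and the rank test has level $\alpha$. Enforcing the budget only removes rejections. ∎

### 4.2 A Sampler for Scalar Variables

**Poisson products.** Let $\Pi$ be a Poisson process of intensity $\lambda$ on a bounded interval, and let $|r|\le\lambda/2$. Put
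$$\Gamma=e^{-\int r}\prod_{u\in\Pi}\Big(1+\frac{r(u)}{\lambda(u)}\Big),\qquad\vartheta=\int\frac{r^2}{\lambda}.$$
The formula $\mathbb E\prod_{u\in\Pi}g(u)=\exp\int(g-1)\lambda$ gives
$$\mathbb E\Gamma=1,\qquad\mathbb E\Gamma^2=e^{\vartheta},\qquad\mathbb E\Gamma^{-2}\le e^{8\vartheta}. \tag{2}$$
It also shows that reweighting by $\Gamma$ turns $\Pi$ into a Poisson process of intensity $\lambda+r$. The KL divergence of this process from the original is $\mathbb E\Gamma\log\Gamma\le\log\mathbb E\Gamma^2=\vartheta$. It can be simulated by thinning a process of intensity $2\lambda$, with one evaluation of $r$ per point.

**Construction.** Let $m\ge\kappa^{2/3}$, $J=\lfloor m^{1/8}\rfloor$ and $m_i=\lceil m/i^2\rceil$. On $\{i-1\le|u|<i\}$, for $i\le J$, query the score on a grid of spacing $1/m_i$ and set $\lambda=m_i$. Let $\bar s$ be the piecewise linear interpolant and $r=s-\bar s$. Since $m_i^2\ge m^{3/2}\ge\kappa$, we have $|r|\le\kappa/(2m_i)\le\lambda/2$.

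Let $\chi_x(u)=\mathbf 1\{0<u<x\}-\mathbf 1\{x<u<0\}$. If $|X|>J$, return $A=X$. Otherwise draw a Poisson process $\Pi$ on $[-J,J]$ of intensity $\lambda+\chi_Xr$. Return $\Pi$ with the score values on $\Pi$ and on the grid.

The likelihood of $\Pi$ contains the factor $\exp(-\int_0^xr)$. This cancels the unknown part of $p(x)=p(0)\exp\int_0^x(\bar s+r)$, leaving
$$p(x|A)\ \propto\ \exp\Big(\int_0^x\bar s\Big)\prod_{u\in\Pi}\Big(1+\frac{\chi_x(u)r(u)}{\lambda(u)}\Big),\qquad|x|\le J.$$
This density is piecewise the exponential of a known quadratic.

### 4.3 Samplers for Vector Variables

For small budgets, the *path sampler* places $X$ at a uniform position in a stationary reversible chain and returns the whole path. For large budgets, the *tree sampler* integrates the score along the edges of a dyadic tree, with one Poisson product per edge. Both are specified in Appendix B.

## 5 Theoretical Results

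**Lemma 1 (Leak controls power).** A sampler of cost $q$ and leak $\eta$ gives $R_d(\kappa,q)\le C\eta$.

**Proposition 2 (Leak bounds).** For $\kappa\ge1$, $q\ge2$ and a large enough constant $C_*$, there are samplers of cost $q$ with

1. $\eta\le C\kappa^2/q^3$, if $d=1$ and $q\ge40\kappa^{2/3}$;
2. $\eta\le C\kappa/q$, for every $d$;
3. $\eta\le C\kappa^2q^{-1-4/d}\log^6q$, if $d\ge2$ and $q^{2/d}\ge C_*\kappa\log^2q$.

No test improves on these rates in the following regimes, apart from logarithms when $d\ge2$.

**Theorem 1 (Minimax power loss).** Fix $d$, $\alpha\in(0,1)$ and $t>0$. There are positive constants $\kappa_0,c_*,C_*,c,C$ such that the following hold for all $\kappa\ge\kappa_0$ and $q\ge2$.

(a) If $d=1$, then
$$c\min\{1,\kappa^2/q^3\}\le R_1(\kappa,q)\le C\min\{1,\kappa^2/q^3\}.$$

(b) If $d\ge2$ and $q^{2/d}\le c_*\kappa/\log^2\kappa$, then
$$c\min\Big\{1,\frac{\kappa}{q\log^4\kappa}\Big\}\le R_d(\kappa,q)\le C\min\Big\{1,\frac\kappa q\Big\}.$$

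(c) If $d\ge2$ and $q^{2/d}\ge C_*\kappa\log^2q$, then
$$c\,\kappa^2q^{-1-4/d}\le R_d(\kappa,q)\le C\kappa^2q^{-1-4/d}\log^6q.$$

*Sketch of proof.* The upper bounds follow from Lemma 1, Proposition 2 and $R_d\le1$. For the lower bounds, we show that the loss is at least a constant times the posterior variance of $\mathbb E[f|Z]$ after all queries. For $d=1$ we add to the log-density a random walk with about $q$ steps of size $\kappa/q^2$. For $d\ge2$ we hide bumps in small cells. See Appendix C. ∎

Between (b) and (c), the budget grows by a polylogarithmic factor while the loss falls by a factor of $\kappa$, up to logarithms.

**Theorem 2 (Data cannot replace queries).** Let $d=1$, $\kappa\ge\kappa_0$ and $0<\delta\le1/2$.

(a) There are an absolute constant $\sigma_0>0$ and a function $f$, depending only on $\kappa$, such that for every $n$ and every valid test $\varphi$ with $Q$ queries,
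$$\inf_{P\in\mathcal P_\kappa:\ \sigma\ge\sigma_0}\mathbb E\varphi\le\alpha+C\delta\sqrt{Q}\,\kappa^{-1/3}\quad\text{under (1)}.$$

(b) For every $\sigma_0>0$ there is $C'=C'(\alpha,\sigma_0)$ with the following property. If $n\ge C'/\delta^2$ and $Q\ge C'\kappa^{2/3}/\delta^2$, then for every $f$ some valid test has power at least $0.9$ whenever $P\in\mathcal P_\kappa$ and $\sigma\ge\sigma_0$.

*Sketch of proof.* We match the alternative with a mixture of nulls that produces the same law of the data. Each query then adds $O(\delta^2\kappa^{-2/3})$ to the KL divergence, on average. See Appendix D. ∎

**Remark (log-densities are cheaper).** Let $d=1$, and suppose the oracle returns $\log p$ up to an additive constant. Take $J=1+2\sqrt{\log q}$. Interpolating $\log p$ linearly at order $q$ equally spaced points of $[-J,J]$ gives $\bar\ell$ with error at most $\epsilon=C\kappa J^2/q^2$. If $|X|\le J$, toss a coin with success probability $\exp(\bar\ell(X)-\log p(X)-\epsilon)$. On success return $\bar\ell$; then $X$ has conditional density proportional to $e^{\bar\ell}$ on $[-J,J]$. In all other cases return $X$.

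The leak is at most four times the probability of returning $X$, hence at most $C\kappa q^{-2}\log q$. So $q=\sqrt\kappa\log\kappa$ makes the loss vanish as $\kappa\to\infty$. With scores, Theorem 1(a) rules this out for all $q\le\kappa^{2/3}$.

**Remark (learned scores).** Suppose the oracle is the score of a conditional model in $\mathcal C_\kappa$ fitted on independent data. Algorithm 1 is valid under the fitted law. As in [6], its Type I error is therefore at most $\alpha$ plus the total variation distance between the true and fitted laws of the $n$ pairs $(X_i,Z_i)$.

## 6 Performance Evaluation

Our comparison is analytical; we report no experiments. The table gives orders of magnitude for scalar $X$, an exact score, and a small target power loss $\eta$.

| Method | Evaluations per observation | Type I error |
|---|---|---|
| Guarantee in [20], for level alone | more than $B\kappa^2n^2$ | $\alpha+o(1)$ |
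| Path sampler, built on [7, 10, 11] | $\kappa/\eta$ | at most $\alpha$ |
| Scalar sampler | $\kappa^{2/3}\eta^{-1/3}$ | at most $\alpha$ |
| Any valid test | at least $\kappa^{2/3}\eta^{-1/3}$ | at most $\alpha$ |

## 7 Conclusion and Future Work

Under a Lipschitz score, an LSI and bounded means, we determined the trade-off between score evaluations and local power in fixed dimension. The logarithmic factors for $d\ge2$ and the shape of the transition remain open. We have not treated growing dimension or budgets that hold only in expectation. Our lower bounds also do not cover tests that exploit smoothness in $z$ or inspect the weights of a score network.

## References

[1] C. Andrieu, G. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.*, 2009.

[2] N. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.

[3] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

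[4] R. Barber, L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.*, 2022.

[5] R. Barber, A. Ramdas. Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.

[6] T. Berrett, Y. Wang, R. Barber, R. Samworth. The conditional permutation test for independence while controlling for confounders. *JRSS B*, 2020.

[7] J. Besag, P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 1989.

[8] A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.

[9] E. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold. *JRSS B*, 2018.

[10] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

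[11] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386.

[12] S. Chewi, P. Gerber, C. Lu, T. Le Gouic, P. Rigollet. The query complexity of sampling from strongly log-concave distributions in one dimension. arXiv:2105.14163.

[13] Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.

[14] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

[15] E. Katsevich, A. Ramdas. On the power of conditional independence testing under model-X. arXiv:2005.05506.

[16] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

[17] J. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

[18] H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. *NeurIPS*, 2022.

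[19] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

[20] Y. Ren et al. Score-based generative modeling for conditional independence testing. *KDD*, 2025. arXiv:2505.23309.

[21] R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

[22] R. Zhang, C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019.

[23] H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

[24] Z. Zou, M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448.

---

Appendices A and B prove the upper bounds of Theorem 1, Appendix C proves its lower bounds, and Appendix D proves Theorem 2.

## A Proof of Lemma 1

We may assume $\eta\le1/4$. Run Algorithm 1 with $\rho=\sum_iY_if(X_i,Z_i)$ and $B=B_n\to\infty$. By Chebyshev's inequality, the budget $nq$ runs out with probability tending to zero, uniformly in $P$.

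Write $f_i=f(X_i,Z_i)$, $\hat f_i=\mathbb E[f_i|A_i,Z_i]$ and $\tilde\sigma^2=\mathbb E(f_i-\hat f_i)^2$. Then $\sigma^2\ge\tilde\sigma^2\ge\sigma^2-\eta\ge1/4$. Ranks are unchanged if $\rho$ is replaced by
$$T=n^{-1/2}\sum_iY_i(f_i-\hat f_i).$$
Under (1), the summands are i.i.d. and bounded, with mean $\delta\tilde\sigma^2$ and second moment $\tilde\sigma^2$. Hence $T$ is asymptotically $N(t\tilde\sigma^2,\tilde\sigma^2)$.

Given all $(A_i,Y_i,Z_i)$, the summands of a copy are independent, bounded and centered. Their average variance tends to $\tilde\sigma^2$ in probability, so the critical value tends to $\tilde\sigma z_\alpha$. The Berry–Esseen and Chebyshev inequalities make these limits uniform in $P$.

The power thus tends to $\Phi(t\tilde\sigma-z_\alpha)$, and $\sigma-\tilde\sigma\le\eta/\sigma\le\sqrt2\eta$. Taking $A_i=p(\cdot|Z_i)$ gives the oracle power stated in Sec. 3. ∎

## B Proof of Proposition 2

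### B.1 The scalar sampler

Take $m=q/40$. Since $\sum_im_i\le3m$, the grid uses at most $7m$ queries. Thinning uses a Poisson number with mean at most $12m$. So the cost is $q$.

Let $I=\{|X|\le J\}$. By (F1), $\mathbb P(I^c)\le Cm^{-3}$. Condition on $I$. By Pinsker's inequality, the variance of $\mathbb E[f|A]$ is at most twice the mutual information between $X$ and $\Pi$. This information is at most the mean KL divergence of the law of $\Pi$ given $X$ from the Poisson process of intensity $\lambda$. By Sec. 4.2, that is at most $\mathbb E[\int\chi_X^2r^2/\lambda\mid I]$. Centering at $\mathbb E[f|I]$ and using (F1) again,
$$\eta\le4\mathbb P(I^c)+\frac{\kappa^2}{2m^3}\sum_{i\ge1}i^6\,\mathbb P(|X|>i-1)\le\frac{C\kappa^2}{m^3}.\qquad∎$$

### B.2 The path sampler

Let $h=1/(2\kappa d)$. A proximal step from $x$ draws $W\sim N(x,hI)$ and then a point from $\pi_W(y)\propto p(y)e^{-|y-W|^2/2h}$. This kernel is reversible for $p$. By [11, Theorem 4], if $p$ has Poincaré constant 1, each step divides the $\chi^2$ divergence from $p$ by at least $(1+h)^2$. So for $|f|\le1$, the stationary autocovariance at lag $k$ is at most $(1+h)^{-k}$ in absolute value.

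Place $X$ at a uniform position in a path of length $m$, run the chain in both directions, and let $A$ be the path. The path is stationary and independent of the position. Hence $X$ given $A$ is uniform on its entries, and $\eta\le(1+2/h)/m\le C\kappa/m$.

It remains to implement a step exactly with $O(1)$ queries, which we do in the manner of [8, 10]. Put $G=\nabla\log\pi_W$ and $\beta=1/h-\kappa\ge\kappa d$. Each iteration of $y\leftarrow W+hs(y)$, started at $W$, at least halves $|G(y)|$. Stop at a point $y_*$ with $|G(y_*)|^2\le\kappa$. This takes at most $C(1+|s(W)|/\sqrt\kappa)$ queries. Integration by parts gives $\mathbb E_p|s|^2\le\kappa d$, so $\mathbb E|s(W)|^2\le C\kappa$.

Next,
$$\pi_W(y_*+\Delta)\propto\exp\Big\{G(y_*)\cdot\Delta-\tfrac\beta2|\Delta|^2-\int_0^1b(\theta)\,d\theta\Big\},$$
where $b(\theta)=\kappa\theta|\Delta|^2-(s(y_*+\theta\Delta)-s(y_*))\cdot\Delta$ lies in $[0,2\kappa|\Delta|^2]$. Propose $\Delta\sim N(G(y_*)/\beta,I/\beta)$. Accept if a Poisson process of intensity $b$ on $[0,1]$, simulated by thinning, is empty.

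We have $\mathbb E\kappa|\Delta|^2\le2$ and $\mathbb E\kappa^2|\Delta|^4\le C$. So each proposal is accepted with probability at least $e^{-4}$, and the query count of a step has second moment at most $C$. Take $m=\max\{1,\lfloor cq\rfloor\}$. ∎

### B.3 The tree sampler

Let $\Omega=[-J,J]^d$ with $J=1+\sqrt{6\log q}$. If $X\notin\Omega$, return $X$. By (F1), this adds at most $Cq^{-3}$ to the leak. Let $p_\Omega$ be $p$ conditioned on $\Omega$.

**Size-biasing.** Suppose that, under a reference law $\mathsf P$ of $A$, a random measure $\nu_A$ has mean $p_\Omega$. Give $(A,X)$ the joint law $\mathsf P(dA)\nu_A(dx)$. Then $X\sim p_\Omega$, and $X$ given $A$ has law proportional to $\nu_A$. So it is enough to know $\nu_A$ up to a constant factor.

Put $N=\nu_A(f-p_\Omega(f))$ and $D=\nu_A(1)$. Then $\mathrm{Var}(\mathbb E[f|A])=\mathsf E[N^2/D]$. Since $|N|\le2D$, separating the cases $D\ge1/2$ and $D<1/2$ gives
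$$N^2/D\le2N^2+8(D-1)^2.$$
Hence the leak is at most $16\sup_{|f|\le1}\mathsf{Var}\,\nu_A(f)$.

**Edges.** Split $\Omega$ dyadically to depth $K$, so that the number of leaves $M=2^{dK}$ is of order $q/\log q$. Let $a$ be the diameter of a leaf. For large $C_*$,
$$\epsilon:=\kappa a^2\le C\kappa q^{-2/d}\log^2q\le1.$$
For a cube $u$ at depth $k\ge1$, put $l_u=2^{K-k}$, and let $n_u\ge1$ be an integer chosen below. Join the center of the parent of $u$ to the center $x_u$ of $u$ by a segment parametrized on $[0,1]$. The derivative of $\log p$ along it is $\epsilon l_u^2$-Lipschitz.

Interpolate this derivative on $m_u=n_ul_u^d$ equal intervals. The residual satisfies $|r_u|\le\epsilon l_u^2/(2m_u)\le m_u/2$. Let $\Pi_u$ be Poisson of intensity $m_u$, with $\Gamma_u$ and $\vartheta_u$ as in (2). Because $d\ge2$,
$$\vartheta_u\le\epsilon^2l_u^4/m_u^3\le\epsilon^2/(n_ul_u^d).$$
In particular, the $\vartheta_u$ sum to at most 2 along any path. The quantity $G_u=\Gamma_u\,p(x_u)/p(x_{\mathrm{parent}(u)})$ is computable, since the integral of $r_u$ cancels.

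**Leaves.** On a leaf $v$, write $p(x)=p(x_v)g_v(x)e^{R(x)}$, where $g_v(x)=\exp\{s(x_v)\cdot(x-x_v)-\epsilon\}$ and
$$R(x)=\int_0^1\big[\epsilon+(s(x_v+\theta(x-x_v))-s(x_v))\cdot(x-x_v)\big]d\theta.$$
The integrand lies in $[0,2\epsilon]$. So one query yields a coin with success probability $R(x)/2\epsilon$.

Put $|g_v|=\int_vg_v$ and $c_v=\epsilon|g_v|/n_v$. Let $\Xi_v$ be Poisson on $v$ with intensity $g_v(e^R-1)/c_v$, and set
$$\nu_v=g_v\,dx+c_v\sum_{x\in\Xi_v}\delta_x.$$
This measure has mean $p/p(x_v)$ on $v$, and $\mathsf{Var}\,\nu_v(f)\le C\epsilon^2|g_v|^2/n_v$. To simulate $\Xi_v$, draw pairs $(x,j)$, $j\ge1$, with intensity $g_v(x)(2\epsilon)^j/(j!\,c_v)$. Keep $x$ if $j$ coins all succeed. This takes $O(n_v)$ queries in expectation.

**The sampler.** Under $\mathsf P$, all these processes are independent. Write $u\preceq v$ if $u$ lies on the path to $v$, including $v$ and excluding the root. The computable measure $\sum_v(\prod_{u\preceq v}G_u)\nu_v$ has mean proportional to $p_\Omega$, and we take $\nu_A$ to be its multiple with mean $p_\Omega$.

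Given $X=x$ in the leaf $v$, the size-biased law differs from $\mathsf P$ in two ways.

- Each $\Pi_u$ with $u\preceq v$ has intensity $m_u+r_u$.
- The process $\Xi_v$ gains the point $x$ with probability $1-e^{-R(x)}$.

The second claim is the Mecke formula [16], which here reads
$$\mathsf E[F(\Xi_v)\nu_v(dx)]=g_v(x)\big\{\mathsf EF(\Xi_v)+(e^{R(x)}-1)\mathsf EF(\Xi_v+\delta_x)\big\}dx.$$
To implement it, toss a Poisson$(2\epsilon)$ number of coins and add $x$ if any succeeds. The output $A$ records the processes and the score values that define $\nu_A$.

**Variance.** Let $\pi_u=p_\Omega(u)$. By (2), the products of the $\Gamma_u$ along the paths to $v$ and $v'$ have covariance $\exp(\sum_{u\preceq v,v'}\vartheta_u)-1\le C\sum_{u\preceq v,v'}\vartheta_u$. Summing over pairs of leaves and adding the leaf variances gives
$$\mathsf{Var}\,\nu_A(f)\le C\epsilon^2\sum_u\frac{\pi_u^2}{n_ul_u^d}. \tag{3}$$

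**Allocation.** Beforehand, run the edges once under $\mathsf P$ with all $n_u=1$, independently of $X$. Define a probability on the leaves by $\hat\pi_v\propto|g_v|\prod_{u\preceq v}G_u$, and extend it additively. With $\Gamma^v=\prod_{u\preceq v}\Gamma_u$,
$$\pi_v/\hat\pi_v\le e^2\sum_{v'}\pi_{v'}\Gamma^{v'}/\Gamma^v.$$
So (2) and Cauchy–Schwarz give $\mathbb E\sum_v\pi_v^2/\hat\pi_v\le C$.

Include $\hat\pi$ in $A$, and set $n_u=\lceil2^{dk}\hat\pi_u\rceil$ at depth $k$. Then $n_ul_u^d\ge M\hat\pi_u$. By Cauchy–Schwarz, the sum of $\pi_u^2/\hat\pi_u$ at any depth is at most the sum over the leaves. Thus (3) gives
$$\eta\le C\epsilon^2K/M+Cq^{-3}\le C\kappa^2q^{-1-4/d}\log^6q.$$
At each depth $\sum_um_u\le2M$. The expected number of queries is therefore $O(KM)$, which is at most $q/2$ for a small enough constant in $M$. The random counts are compound Poisson with uniformly bounded parameters, so their second moments are bounded. ∎

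## C Proof of the Lower Bounds

### C.1 Reduction to hidden states

If a density has an $L$-Lipschitz score, LSI constant at most $C_1$ and mean of norm at most $\sqrt{C_1}$, then the law of $X/\sqrt{C_1}$ lies in $\mathcal C_{LC_1}$. We describe all families before this rescaling.

Fix a finite family $\{p_\omega\}$, a prior on $\omega$, and functions $f(x)$ and $g(\omega)$ bounded by 1. In the *hidden-state experiment*, the $\omega_i$ are i.i.d. from the prior and $X_i\sim p_{\omega_i}$. The sign $Y_i$ has conditional mean $\delta f(X_i)$ under $\mathbb P_1$ and $\delta g(\omega_i)$ under $\mathbb P_0$. An algorithm sees all $(X_i,Y_i)$ and queries the scores of the $p_{\omega_i}$.

To embed this in our problem, let $Z$ be uniform on $N_0$ points. Draw an i.i.d. table $\omega(z)$ and set $p(\cdot|z)=p_{\omega(z)}$. For each table, the first law of $Y$ is an alternative (1) and the second is a null. The $Z_i$ are distinct with probability at least $1-n^2/N_0$, and the unused table entries can be simulated. So a valid test yields a hidden-state test of size at most $\alpha+n^2/N_0$. Its power is within $n^2/N_0$ of the average power over tables.

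We may give the algorithm more informative answers than it asks for. Let $\mathcal T$ contain the data, the algorithm's randomness and all answers. Each answer restricts a single $\omega_i$, so under $\mathbb P_1$ the $\omega_i$ are independent given $\mathcal T$. With $\hat g_i=\mathbb E_1[g(\omega_i)|\mathcal T]$, the likelihood ratio of $\mathcal T$ is therefore
$$\Lambda^{\mathcal T}=\frac{d\mathbb P_0}{d\mathbb P_1}\Big|_{\mathcal T}=\prod_i\frac{1+\delta Y_i\hat g_i}{1+\delta Y_if(X_i)}. \tag{4}$$

**Lemma 2 (Posterior variance costs power).** Let $\mu(\omega)=\int f\,dp_\omega$. Suppose every $p_\omega$ is in $\mathcal C_\kappa$ and has $\mathrm{Var}_{p_\omega}f\ge1/2$. Suppose also that, for every sequence of algorithms with $nq$ queries,
$$\mathbb P_1\Big\{\frac1n\sum_i\mathrm{Var}(\mu(\omega_i)|\mathcal T)\ge\eta\Big\}\to1.$$
Then $R_d(\kappa,q)\ge c\eta$.

*Proof.* Take $g=\mu$ and $N_0=n^3$. The value of $\sigma^2$ for the random table tends in probability to $\bar\sigma^2=\mathbb E\,\mathrm{Var}_{p_\omega}f$. Put $S=t^2\bar\sigma^2$.

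Let $\Lambda$ be (4) with $\mu(\omega_i)$ in place of $\hat g_i$. A Taylor expansion and the central limit theorem give $\log\Lambda\Rightarrow N(-S/2,S)$ under $\mathbb P_1$. Moreover,
$$\log\Lambda-\log\Lambda^{\mathcal T}=\sum_i\log(1+\zeta_i),\qquad\zeta_i=\frac{\delta Y_i(\mu(\omega_i)-\hat g_i)}{1+\delta Y_i\hat g_i}.$$
Given $\mathcal T$, the $\zeta_i$ are independent, centered and $O(\delta)$. Their total variance is
$$V_n=(1+O(\delta))\,\delta^2\sum_i\mathrm{Var}(\mu(\omega_i)|\mathcal T)=O(1).$$
So the conditional characteristic function of the sum is that of $N(-V_n/2,V_n)$, up to $o(1)$.

Along a subsequence, $(\varphi_n,\log\Lambda^{\mathcal T},V_n)$ converges in law to some $(\varphi,U,V)$ with $V\ge V_0:=t^2\eta$. For an independent standard normal $\xi$, we then have $U+\sqrt V\xi-V/2\sim N(-S/2,S)$. Put
$$U'=U+\sqrt{V-V_0}\,\xi-(V-V_0)/2.$$
Adding an independent $N(-V_0/2,V_0)$ variable to $U'$ gives $N(-S/2,S)$. Dividing characteristic functions shows that $U'\sim N(-S'/2,S')$ with $S'=S-V_0$.

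By Fatou's lemma, $\mathbb E\varphi e^{U'}=\mathbb E\varphi e^U\le\alpha$. The Neyman–Pearson lemma gives $\mathbb E\varphi\le\Phi(\sqrt{S'}-z_\alpha)$. The loss is thus at least $\Phi(\sqrt S-z_\alpha)-\Phi(\sqrt{S'}-z_\alpha)\ge c\eta$. ∎

In the rest of Appendix C, $f(x)=\mathrm{sign}(x_1)$.

### C.2 Dimension one

Let $\Psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $\omega\in\{\pm1\}^M$, define
$$u_\omega(x)=\frac{\epsilon}{\sqrt M}\sum_{j=1}^M\omega_j\Psi(Mx-j+1),\qquad p_\omega\propto\gamma e^{u_\omega},\qquad\|\omega\|_*=\max_k\frac{|\sum_{j\le k}\omega_j|}{\sqrt M}.$$
Then $\sup|u_\omega|=\epsilon\|\omega\|_*$. The score at any point depends on at most one sign, and we answer a query by revealing that sign.

Take $\epsilon=c_0\min\{1,\kappa M^{-3/2}\}$ with $c_0\le10^{-5}$ small. On $E=\{\|\omega\|_*\le20\}$ we have $|\log(p_\omega/\gamma)|\le40\epsilon$. So the mean is at most 1 in absolute value, and the LSI constant is at most 2 by (F2). The score is $(1+Cc_0\kappa)$-Lipschitz. Hence these laws lie in $\mathcal C_\kappa$ after rescaling.

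Choose $M=\lceil8q\rceil$ and the uniform prior on $E$. By Kolmogorov's maximal inequality, $E$ contains at least a fraction $399/400$ of the cube.

**Most transcripts are typical.** Let $F_i$ be the subcube consistent with the answers about $\omega_i$, and put $D_i=|F_i\cap E|/|F_i|$. Let $\tilde{\mathbb P}$ be the law under which $\omega_i$ is uniform on the whole cube, $X_i\sim\gamma$ independently, and $Y_i$ has mean $\delta f(X_i)$. Then $d\mathbb P_1/d\tilde{\mathbb P}\le e^{0.003n}\prod_i\mathbf 1_E(\omega_i)$. On $\mathcal T$, this density is at most
$$e^{0.003n}\prod_iD_i\le\exp\Big\{0.003n-\sum_i(1-D_i)\Big\}.$$
So $\sum_i(1-D_i)\le0.005n$ with $\mathbb P_1$-probability at least $1-e^{-0.002n}$. In that case at most $n/4$ indices have $D_i<0.98$. At most $n/4$ indices receive more than $4q\le M/2$ queries. Fix one of the remaining indices, of which there are at least $n/2$.

**Posterior variance.** On $E$,
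$$\mu(\omega)=\frac\epsilon{\sqrt M}\sum_ja_j\omega_j+O(\epsilon^2),\qquad a_j=\int\Psi(Mx-j+1)\,d\gamma\ge0.15.$$
In particular $\mathrm{Var}_{p_\omega}f=1-\mu^2\ge1/2$. Draw $\omega,\omega'$ independently and uniformly from $F_i$. The difference of their linear terms is a Rademacher sum with variance at least $(0.15\epsilon)^2$. By the Paley–Zygmund inequality, its absolute value is at least $0.075\epsilon$ with probability at least $3/16$.

Both points lie in $E$ with probability at least $0.96$. So, for small $c_0$, with probability at least $1/8$ both lie in $E$ and $|\mu(\omega)-\mu(\omega')|\ge\epsilon/20$. On $F_i\cap E$, the posterior of $\omega_i$ has density at least $e^{-80\epsilon}\ge1/2$ with respect to the uniform law on $F_i$. Hence $\mathrm{Var}(\mu(\omega_i)|\mathcal T)\ge c\epsilon^2$, and Lemma 2 proves Theorem 1(a). ∎

### C.3 Dimension at least two

Divide $[0,1]^d$ into $k$ equal cubic blocks, and divide each block dyadically into $m$ cells of side $a=(km)^{-1/d}$. Fix a smooth $\psi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to 1 on a set of volume $2^{-d}$. Choose $H>0$ with
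$$w:=\frac1m\int(e^{H\psi}-1)\le1.$$
Then $e^H\le1+2^dm$.

The state $\omega$ assigns to each block either nothing or one of its cells. Let $u_\omega$ be a rescaled copy of $H\psi$ on each assigned cell, and zero elsewhere. Put $W_j=\int_{\text{block }j}(e^{u_\omega}-1)d\gamma$. This is zero for an empty block and lies in $[cw/k,w/k]$ otherwise. With $W=\sum_jW_j\le1$, define
$$p_\omega=\gamma e^{u_\omega}/(1+W).$$
Then $\mu=W/(1+W)\le1/2$, so $\mathrm{Var}_{p_\omega}f\ge3/4$. The mean has norm at most $\sqrt d$, and the score is $(1+CH/a^2)$-Lipschitz.

**Posterior variance.** Let $\pi_0$ leave a block empty with probability $1/2$ and otherwise choose a uniform cell. Take the prior proportional to $(1+W)\pi_0^{\otimes k}$. Given $X$, the blocks are independent, and those not containing $X$ have law $\pi_0$. Reveal the state of the block containing $X$ for free. Answer a query by saying whether its cell holds a bump.

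Call a block *open* if it was not revealed, no bump has been found in it, and at most $m/2$ of its cells have been probed. An open block is nonempty with posterior probability in $[1/3,1/2]$, so $\mathrm{Var}(W_j|\mathcal T)\ge cw^2/k^2$. The blocks remain independent given $\mathcal T$, and $\mathrm{Var}(\mu|\mathcal T)\ge\mathrm{Var}(W|\mathcal T)/16$.

Over all observations, at most $n$ blocks are revealed for free, and at most $2nq/m$ have more than $m/2$ probed cells. A query in an open block finds a bump with conditional probability at most $1/m$. So, with probability tending to one, there are at most $2nq/m$ such finds.

Let $k$ be the smallest $d$-th power with $k\ge2+8q/m$. Then at least $nk/2$ blocks remain open. Provided the rescaled family lies in $\mathcal C_\kappa$, Lemma 2 gives
$$R_d(\kappa,q)\ge cw^2/k. \tag{5}$$

**Proof of Theorem 1(c).** Take $m=1$ and $H=c_0\min\{1,\kappa k^{-2/d}\}$. The LSI constant is at most 2 by (F2), and the Lipschitz constant is at most $1+Cc_0\kappa$. So the rescaled family lies in $\mathcal C_\kappa$ for small $c_0$ and $\kappa\ge\kappa_0$. Since $w\ge2^{-d}H$ and $k\le Cq$, (5) gives the claim. ∎

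**Proof of Theorem 1(b).** Take $m\ge2^d$ and choose $H$ so that $w=1$. We first show that the LSI constant of $p_\omega$ is at most $CL_0\log(3k)$, where $L_0=1+ma^2\log^2m$.

For each nonempty block $B_j$, let $\nu_j$ be the measure $e^{u_\omega}dx$ on its assigned cell $c_j$. Its mass lies in $[1/k,2/k]$. The density $p_\omega$ is within constant factors of $\pi=\gamma+\sum_j\nu_j$. By (F2), it suffices to treat the normalized version $\bar\pi$ of $\pi$.

Write $F_S$ for the Lebesgue average of $F$ on $S$. Apply the Poincaré inequality on each of the $O(\log m)$ nested dyadic cubes from $c_j$ to $B_j$. Since $d\ge2$, this gives
$$|F_{c_j}-F_{B_j}|^2\le Ca^{2-d}\log^2m\int_{B_j}|\nabla F|^2dx.$$
Also $\int(F-F_{c_j})^2d\nu_j\le Cma^2\int_{c_j}|\nabla F|^2dx$. Use $a^{2-d}/k=ma^2$ and Jensen's inequality on $B_j$ to get
$$\int(F-\gamma(F))^2d\nu_j\le Cma^2\log^2m\int_{B_j}|\nabla F|^2dx+C\int_{B_j}(F-\gamma(F))^2dx.$$
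Summing over $j$ and applying the Gaussian Poincaré inequality shows that $\bar\pi$ has Poincaré constant at most $CL_0$.

Now $\bar\pi$ is a mixture with weights at least $1/(3k)$. By (F2), each component has LSI constant at most $CL_0$. Splitting the entropy within and between components gives
$$\mathrm{Ent}_{\bar\pi}(F^2)\le CL_0\int|\nabla F|^2d\bar\pi+\log(3k)\int F^2d\bar\pi.$$
Apply this to $F-\bar\pi(F)$, then use (F3) and the Poincaré inequality. This proves the claimed LSI.

The product of the Lipschitz and LSI constants is therefore at most
$$C\log m\,\log(3k)\,\big\{(km)^{2/d}+m\log^2m\big\}.$$
Let $m$ be the largest power of $2^d$ not exceeding $c_1\kappa/\log^4\kappa$; it is at least $2^d$ for $\kappa\ge\kappa_0$. We have $km\le C(m+q)$, and $q^{2/d}\le c_*\kappa/\log^2\kappa$ by assumption. So the product is at most $C(c_1+c_*)\kappa$, which is at most $\kappa$ for small $c_1$ and $c_*$. Finally, (5) gives $R_d\ge c/k\ge c\min\{1,m/q\}$. ∎

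## D Proof of Theorem 2

**Part (a).** Use the family of Appendix C.2 with $M=\lfloor\kappa^{2/3}\rfloor$ and $\epsilon=c_0$. Put
$$V=\frac1{\sqrt M}\sum_j\omega_j,\qquad g(\omega)=\max\{-1,\min\{1,V\}\},\qquad w(\omega)=\min\{1,(11-\|\omega\|_*)_+\}.$$
Flipping one sign changes $g$ and $w$ by at most $2/\sqrt M$. Under the uniform law, $w=1$ with probability at least $0.99$.

Take the prior proportional to $w(\omega)\int e^{u_\omega}d\gamma$. Given $X=x$, the law of $\omega$ is proportional to $w\,\tilde{\mathbb P}_x$, where $\tilde{\mathbb P}_x\propto e^{u_\omega(x)}$ is a product law. Moreover $\tilde{\mathbb E}_xw\ge0.99e^{-10\epsilon-\epsilon^2/2}\ge1/2$.

Define $f(x)=\mathbb E[g(\omega)|X=x]$. By symmetry, $f=0$ on $(-\infty,0]$. On $[1,\infty)$, with expectations under the uniform law,
$$f=\frac{\mathbb E[wg\sinh(\epsilon V)]}{\mathbb E[w\cosh(\epsilon V)]}\ge c,$$
because $gV\ge0$ and $\mathbb P(|V|\ge1/2)\ge3/16$. Since $p_\omega\ge\gamma/2$, every $\mathrm{Var}_{p_\omega}f$ is at least some absolute constant $\sigma_0^2$.

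Each factor of (4) is at least $1/3$ and has conditional mean one given the data. Expanding its logarithm gives
$$\mathrm{KL}(\mathbb P_1^{\mathcal T}\|\mathbb P_0^{\mathcal T})\le C\delta^2\sum_i\mathbb E_1(\hat g_i-f(X_i))^2. \tag{6}$$

Fix $i$, and condition on the data, the algorithm's randomness and all other states. The algorithm becomes a decision tree that reads $Q_i$ signs of $\omega_i$. Write $\tilde{\mathbb E}$ for expectation under $\tilde{\mathbb P}_{X_i}$. Let $D_k$ and $N_k$ be the conditional expectations, given the first $k$ signs read, of
$$w/\tilde{\mathbb E}w\qquad\text{and}\qquad(g-f(X_i))\,w/\tilde{\mathbb E}w.$$
These martingales start at 1 and 0. Their increments are at most $C/\sqrt M$, because $\tilde{\mathbb P}_{X_i}$ is a product law. The $\mathbb P_1$-law of the first $k$ answers has density $D_k$, and at a leaf $\hat g_i-f(X_i)=N/D$.

Let $\tau$ be the first time that the tree ends or $D_k<1/2$. Then
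$$\begin{aligned}\mathbb E_1(\hat g_i-f(X_i))^2&\le\tilde{\mathbb E}[N_\tau^2/D_\tau;\,D_\tau\ge\tfrac12]+4\tilde{\mathbb E}[D_\tau;\,D_\tau<\tfrac12]\\&\le2\tilde{\mathbb E}N_\tau^2+8\tilde{\mathbb E}(D_\tau-1)^2\le\frac CM\tilde{\mathbb E}\tau.\end{aligned}$$
On $\{\tau>k\}$ we have $D_k\ge1/2$, so $\tilde{\mathbb E}\tau\le2\mathbb E_1Q_i$. Since $\sum_iQ_i\le Q$, the divergence (6) is at most $C\delta^2Q/M$. Apply Pinsker's inequality and let $N_0\to\infty$ in Appendix C.1. ∎

**Part (b).** Choose $q$ to be a large multiple of $\kappa^{2/3}$, so that the scalar sampler has leak at most $\sigma_0^2/2$. Run Algorithm 1 on $n'$ observations, with $B=\lceil1/\alpha\rceil$ and budget $10n'q$. By Markov's inequality, the budget runs out with probability at most $1/20$.

In the notation of Appendix A, $\sum_iY_i(f_i-\hat f_i)$ has mean at least $n'\delta\sigma_0^2/2$ and variance at most $n'$. Each copy has mean zero and variance at most $n'$. By Chebyshev's inequality, the observed statistic exceeds all copies except with probability at most $16(B+1)/(n'\delta^2\sigma_0^4)$. This is at most $1/20$ when $n'$ is a large enough multiple of $1/\delta^2$. ∎
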